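\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Ee}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\Hh}{\mathcal H}
\newcommand{\En}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eF}{\varepsilon_m^{\mathrm F}}
\newcommand{\eR}{\varepsilon_m^{\mathrm R}}

\title{Randomized effort and the detection boundary for population size:\\
how design separates depletion from an unknown drift}
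\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A removal experiment infers the size $N$ of a population from the decline of the catch rate. If catchability drifts along an unknown smooth curve and effort is constant, no vanishing fraction of the population reveals even that it is finite. We show that varying the effort removes this obstruction, and we determine the best rate that any design can achieve.

For a drift of H\"older smoothness $\beta$, the number of removals needed to detect finiteness, or to estimate $N$ consistently, has critical order $N^{2\beta/(3\beta-1)}$ under the best fixed schedule when $\beta>1$. Randomization is worth exactly half a derivative: the order falls to $N^{(4\beta+2)/(6\beta+1)}$ for every $\beta>1/2$. No sequential design does better, and both restrictions on $\beta$ are sharp.

We also construct a single sequential design and a confidence interval whose coverage is asymptotically exact under every measurable drift within a known bound, and whose length is of optimal order for all $\beta>1/2$ up to a chosen maximum. Without feedback from the data, not knowing $\beta$ costs at least a root-logarithmic factor.
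\end{abstract}

\section{Introduction}

When a nuisance parameter can imitate the effect of interest, the remedy has to be sought in the design of the experiment. We determine how much design can achieve in one of the oldest problems of this kind, the estimation of a population by removing its members.

Suppose that $N$ units, such as fish in a lake or faults in a program, are caught independently and removed. Let $M(t)$ be the catch up to time $t\in[0,1]$, and let its intensity be
\begin{equation}
 m\,u(t)\,e^{f(t)}\Bigl\{1-\frac{M(t-)}N\Bigr\}.
\label{eq:model}
\end{equation}
Here $m$ is the nominal number of removals, $u(t)\in[0,1]$ is the effort chosen by the experimenter, and $f$ is an unknown drift in log catchability. The value $N=\infty$ represents an inexhaustible source. With $f$ constant, \eqref{eq:model} underlies the depletion estimators of Leslie and DeLury \cite{leslie,delury}. With $u$ also constant, it is the Jelinski--Moranda model \cite{jm}.

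Catchability is seldom constant \cite{wilberg}, and a decline in it looks like depletion. The usual response is to give it a parametric form \cite{schnute}. Berchenko \cite{berchenko} recently quantified the price. Finiteness becomes detectable after order $N^{2/3}$ removals when only the level is unknown, and after order $N^{4/5}$ when a log-linear trend in the removal index is also fitted. In general the scale is $N^{2q/(2q+1)}$, where the effective contact order $q$ is the degree of the first Taylor term of the depletion curve that the nuisance cannot absorb. The exponent tends to one as the trend model is enriched. His practical advice is to measure the nuisance. This leaves open the case in which it can be neither measured nor modelled.

We show that in this case the experimenter should switch the effort on and off. Depletion stops during a pause, while the drift continues. For $f$ in a H\"older ball of smoothness $\beta$, the critical number of removals is
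\[
 m\asymp N^{2\beta/(3\beta-1)}\quad(\beta>1),
 \qquad\qquad
 m\asymp N^{(4\beta+2)/(6\beta+1)}\quad(\beta>1/2).
\]
The first scale is optimal among schedules fixed in advance. The second is attained by a randomized schedule and is optimal among all designs, including those that react continuously to the catch. As $\beta$ grows, both exponents decrease to $2/3$, the exponent for a model with no drift.

Several of the ingredients have a history. Miller \cite{miller} showed that a single realization cannot separate a finite-population reliability model from its Poisson counterpart, and Lemma~\ref{lem:imitate} is a quantitative relative of that observation. Baer, Borchers and Distiller \cite{baer} prove that the law of removal data identifies $N$ under a time-varying hazard, through the jump in intensity at a capture. That is a statement about laws and does not give consistency from one experiment. Comparing an abundance index before and after a known removal is the index-removal method \cite{petrides,eberhardt}, which assumes equal catchability on the two occasions. Our estimator repeats this comparison many times and inverts a sign test in the manner of Hodges and Lehmann \cite{hl}.

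Random inputs are known to protect against arbitrary disturbances in linear systems \cite{granichin,campi}. The same principle supports switchback experiments, usually under finite or decaying carryover \cite{bojinov,huwager,hu}, whereas the effect of a removal is permanent. A gain of half an order through randomization is familiar from numerical integration \cite{bakhvalov}. Our lower bound adapts the integration by parts behind the van Trees inequality \cite{gill}. We know of no earlier rate, upper or lower, for the best design in \eqref{eq:model} with nonparametric $f$.

There are three contributions. The first is the pair of minimax boundaries above. Its main difficulty is that a sequential design chooses the depletion curve after the drift has been fixed, so the drift cannot be tailored to it. The second is a confidence interval that needs no smoothness for its validity and adapts to the smoothness present, with no logarithmic loss. The third is a proof that such adaptation is impossible without feedback.

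Section~\ref{sec:motivation} explains the confounding and the origin of the exponents. Section~\ref{sec:main} states the theorems, and Section~\ref{sec:design} gives the designs and estimators. Section~\ref{sec:hetero} allows units to differ in catchability. The longer proofs follow the discussion.

\section{A motivating calculation: drift that imitates depletion}
\label{sec:motivation}

Throughout, $m$ is a sufficiently large integer, $N\in\{m,m+1,\ldots,\infty\}$, and $f$ is measurable with $|f|\le1$. Thus the undepleted catch rate is known only to within a constant factor. We write $P_{N,f}$ for the law of the data and
\[
 \delta=m/N\in[0,1]
\]
for the parameter of interest. For finite $N$, each remaining unit has hazard $\delta ue^f$. The letters $c,C$ denote positive constants that do not depend on $m$, $N$, the design or the particular drift.

\subsection{An approximation bound}

\begin{lemma}[Imitation]
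\label{lem:imitate}
Let $u$ be nonrandom, $U(t)=\int_0^tu$, and $\delta\le1/2$. For measurable $V:[0,1]\to[0,1]$, put $f=-\log(1-\delta V)$. Then
\[
 \TV(P_{N,f},P_{\infty,0})\le C\delta\bigl(1+\sqrt m\,\|U-V\|_\infty\bigr).
\]
\end{lemma}

\begin{proof}
Let $\omega=\|U-V\|_\infty$. The count $M(t)$ is $\Bin(N,1-e^{-\Lambda(t)})$, where
\[
 \Lambda(t)=\int_0^t\frac{\delta u}{1-\delta V}=-\log\{1-\delta U(t)\}+O(\delta^2\omega).
\]
Hence $1-M(t)/N$ has mean $1-\delta V(t)+O(\delta\omega)$ and variance at most $2\delta^2/m$. The ratio of the two intensities is $\gamma(t)=\{1-M(t-)/N\}/\{1-\delta V(t)\}$, so
\[
 \KL(P_{N,f},P_{\infty,0})=\Ee\int_0^1mu\,(\gamma\log\gamma-\gamma+1)
 \le m\int_0^1\Ee(\gamma-1)^2\le C\delta^2(1+m\omega^2).
\]
Pinsker's inequality completes the proof.
\end{proof}

For $u\equiv1$, take $V(t)=t$. The drift is then analytic and small, and the two laws merge whenever $m/N\to0$. A design can therefore succeed only if its cumulative effort $U$ is hard to approximate by smooth functions.

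\subsection{Where the exponents come from}

The following argument is heuristic. Switch the effort at intervals of length $h$. Depletion then contributes a sawtooth of amplitude $\delta h$ to the log catch rate per unit effort. That amplitude can be measured with sampling error $m^{-1/2}$. The drift can imitate an amplitude $h^\beta$, so the error in $\delta$ is $(m^{-1/2}+h^\beta)/h$. The best choice is $h=m^{-1/(2\beta)}$.

If the switches are decided by coins, the drift cannot stay in phase with them. Its contributions from the $1/h$ intervals have random signs, and $h^\beta$ is replaced by $h^{\beta+1/2}$. The best choice becomes $h=m^{-1/(2\beta+1)}$.

\section{The detection boundary under an optimal design}
\label{sec:main}

\subsection{Designs and drift classes}

\begin{definition}[Designs]
A \emph{sequential design} is an effort process $u$, with values in $[0,1]$, that is predictable from $M$ and from an auxiliary random element $\zeta$ of known law drawn at time zero. The data are $(\zeta,M)$. The design is \emph{randomized} if $u$ depends only on $\zeta$, and \emph{fixed} if $u$ is nonrandom.
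\end{definition}

For $\beta,L>0$ and $k=\lceil\beta\rceil-1$, let $\Hh(\beta,L)$ consist of the drifts with
\[
 \|f\|_{C^\beta}:=\max_{i\le k}\|f^{(i)}\|_\infty
 +\sup_{s\ne t}\frac{|f^{(k)}(t)-f^{(k)}(s)|}{|t-s|^{\beta-k}}\le L .
\]
Define
\[
 \eF=m^{-(\beta-1)_+/(2\beta)},\qquad \eR=m^{-(2\beta-1)_+/(4\beta+2)}.
\]

\subsection{Main Theorem I}

\begin{theorem}[Minimax rates]
\label{thm:rates}
Fix $\beta,L>0$.
\begin{enumerate}
\item[(a)] For every fixed design and every $N$, some $f\in\Hh(\beta,L)$ satisfies
\[
 \TV(P_{N,f},P_{\infty,0})\le C\delta/\eF .
\]
\item[(b)] There is a prior $\Pi_m$ on $\Hh(\beta,L)$ such that, for every sequential design and all $N,N'$, the mixtures $\bar P_N=\int P_{N,f}\,\Pi_m(df)$ satisfy
\[
 \TV(\bar P_N,\bar P_{N'})\le C\,|m/N-m/N'|/\eR+Ce^{-cm}.
\]
\item[(c)] If $\beta>1$, there are a fixed design and an estimator with $\widehat\delta-\delta=O_\Pp(\eF)$. If $\beta>1/2$, there are a randomized design and an estimator with $\widehat\delta-\delta=O_\Pp(\eR)$. Both statements are uniform over $N$ and $f\in\Hh(\beta,L)$.
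\end{enumerate}
\end{theorem}

\begin{corollary}[Critical number of removals]
\label{cor:boundary}
Let $m,N\to\infty$, with $f\in\Hh(\beta,L)$ unknown. Put $\varepsilon_m=\eF$ for the class of fixed designs, and $\varepsilon_m=\eR$ for the randomized or the sequential class.
\begin{enumerate}
\item If $\delta/\varepsilon_m\to0$, then under any design in the class the two maximal error probabilities of a test of $\infty$ against $N$ sum to at least $1-o(1)$. No estimator is ratio-consistent, uniformly in $f$, at both $N$ and $2N$.
\item If $\delta/\varepsilon_m\to\infty$, some design in the class admits a uniformly consistent test and a uniformly ratio-consistent estimator of $N$.
\item If $\beta\le1/2$, no sequential design admits a uniformly ratio-consistent estimator over $m\le N\le2m$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first statement, parts (a) and (b) give laws, or mixtures of laws, for $N$, $2N$ and $\infty$ that merge. For the second, take $\widehat N=m/\widehat\delta$ and reject when $\widehat\delta>\delta/2$. For the third, part (b) with $N=m$ and $N'=\lceil(1+c)m\rceil$ gives a distance below $1/2$ when $c$ is small.
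\end{proof}

Solving $m/N\asymp\varepsilon_m$ gives the following scales. A dash means that no vanishing fraction of the population suffices.
\begin{center}
\begin{tabular}{@{}lccccc@{}}
\toprule
design & scale & $\beta\le1/2$ & $\beta=1$ & $\beta=2$ & $\beta=3$\\
\midrule
constant effort & -- & -- & -- & -- & --\\
fixed ($\beta>1$) & $N^{2\beta/(3\beta-1)}$ & -- & -- & $N^{4/5}$ & $N^{3/4}$\\
randomized or sequential ($\beta>1/2$) & $N^{(4\beta+2)/(6\beta+1)}$ & -- & $N^{6/7}$ & $N^{10/13}$ & $N^{14/19}$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Main Theorem II}

The designs in Theorem~\ref{thm:rates}(c) use the value of $\beta$. The next result dispenses with it.

\begin{theorem}[Valid and adaptive inference]
\label{thm:adapt}
Fix an integer $r\ge1$ and $\alpha\in(0,1)$. There are a sequential design, an estimator $\widehat\delta$ and an interval $\mathcal C$, depending only on $m,r,\alpha$ and the data, with the following properties.
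\begin{enumerate}
\item[(a)] $P_{N,f}(\delta\in\mathcal C)\to1-\alpha$, uniformly over all $N$ and all measurable $f$ with $|f|\le1$.
\item[(b)] For every $\beta\in(1/2,r]$ and $L>0$, uniformly over $N$ and $f\in\Hh(\beta,L)$,
\[
 \sup\bigl\{|x-\delta|:x\in\mathcal C\cup\{\widehat\delta\}\bigr\}=O_\Pp(\eR).
\]
\end{enumerate}
\end{theorem}

The corresponding interval for $N$ is $\{m/x:x\in\mathcal C\}$, which may be unbounded. In many nonparametric problems an interval that is valid over a rough class cannot be short at smooth functions \cite{low}. Fixed designs suffer from that limitation here. By Theorem~\ref{thm:rates}(a) with $\beta=1$, a $95\%$ interval valid for all Lipschitz drifts cannot shrink even under $P_{\infty,0}$.

Feedback does not improve the rate when $\beta$ is known. It is indispensable when $\beta$ is unknown, even if $\beta$ is disclosed after the data have been collected.

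\begin{theorem}[Adaptation requires feedback]
\label{thm:feedback}
Fix $1/2<\beta_1<\beta_2$ and $L>0$. For every large $m$ and every randomized design, there are $\beta\in[\beta_1,\beta_2]$ and a prior on $\Hh(\beta,L)$ such that, for all $N$,
\[
 \TV(\bar P_N,\bar P_\infty)\le\frac{C\delta}{\eR\sqrt{\log m}}+Ce^{-cm},
\]
where $\eR$ is evaluated at that $\beta$.
\end{theorem}

\section{Pulse designs and a sign statistic}
\label{sec:design}

\subsection{The construction}

Fix an integer $r\ge1$, with $r\ge\beta$ whenever smoothness is assumed. Divide $[0,1]$ into consecutive \emph{blocks}. Their lengths $h_k$ may be chosen from earlier data, subject to
\begin{equation}
 m^{-1/2}\log m\le h_k\le1/\log m .
\label{eq:lengths}
\end{equation}
We drop the index $k$ when discussing one block.

A block is cut into equal slots numbered $0,\ldots,2r$. The even slots are \emph{probes}. They receive full effort and yield catches $Y_0,\ldots,Y_r$. The odd slots are idle, except that slot $2r-1$ receives full effort, a \emph{pulse}, if $\xi=1$. Unless stated otherwise, the $\xi_k\in\{-1,1\}$ are independent fair coins. Let $X$ be the catch in slot $2r-1$, and let $B$ be the total catch from time zero to the start of that slot. Put
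\[
 F=\sum_{i=1}^r(-1)^{i-1}\binom riY_{r-i},
 \qquad
 \kappa(x)=\frac{m-x(B+X)}{m-xB}.
\]
Thus $F$ is a polynomial forecast of $Y_r$, and $Y_r-F$ is the $r$th difference $\Delta^rY_0$. The number $\kappa(x)$ is the fraction of the remaining population that survives the pulse if $\delta=x$.

For a trial value $x\in[0,1]$, define
\[
 s(x)=\begin{cases}
 \sgn\{Y_r/\kappa(x)-F\},&\xi=1,\\
 -\sgn(Y_r-F),&\xi=-1,
 \end{cases}
 \qquad\quad
 S(x)=\sum_k\sqrt{h_k}\,s_k(x).
\]
We take $\sgn0=1$, and $s(x)=1$ if $\xi=1$ and $x(B+X)\ge m$. The function $S$ is nondecreasing. With $\sup\emptyset=0$, set
\begin{equation}
 \widehat\delta=\sup\{x:S(x)<0\},
 \qquad
 \mathcal C=\{x:|S(x)|\le z_{1-\alpha/2}\}.
\label{eq:estimator}
\end{equation}

One can read $s(x)$ as the outcome of an attempt to guess the coin from the corrected last probe. At $x=\delta$ the correction cancels the effect of the pulse, so the guess succeeds about half the time, however poor the forecast is. This gives validity under any drift. Smoothness serves only to make the forecast accurate, which gives power.

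\subsection{Behaviour of one block}

A unit can be caught only if its standard exponential threshold is at most $e\delta$. Under any design, $M(1)$ is therefore dominated by a binomial or Poisson variable with mean at most $\min(em,0.935N)$. By Chernoff's bound,
\begin{equation}
 P_{N,f}\{M(1)>b_N\}\le e^{-cm},\qquad b_N=\lfloor\min(4m,0.95N)\rfloor .
\label{eq:tail}
\end{equation}

Let $\F$ be the history at the start of the block. Let $\F'$ be the history at the start of slot $2r-1$. Neither includes the current or later coins. Conditionally on $\F'$, let $p^+(x)$ be the probability that $s(x)=1$ if the pulse is applied. If the pulse is omitted, let $p^-$ be the probability that $Y_r\ge F$, and let $\mu$ be the mean of $Y_r$. Write
\[
 D(x)=p^+(x)-p^-,\qquad \nu=(mh)^{-1/2}+h .
\]
Call the block \emph{$\tau$-good} if $|F-\mu|\le\tau\sqrt{mh}$.

\begin{lemma}[Effect of a pulse]
\label{lem:pulse}
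Fix $\tau>0$. For any drift, on the event $B\le b_N$, we have $|D(\delta)|\le C\nu$. Moreover, for $0<|x-\delta|\le1/400$,
\[
 \sgn(x-\delta)\,D(x)\ge c\,\one\{\tau\text{-good}\}\min\bigl(1,|x-\delta|\,m^{1/2}h^{3/2}\bigr)-C\nu .
\]
\end{lemma}

\begin{lemma}[Accuracy of the forecast]
\label{lem:forecast}
Let $f\in\Hh(\beta,L)$ and $T=Y_r-F$. Conditionally on $\F$, with the pulse omitted,
\[
 |\Ee T|\le Cmh^{1+\beta},\qquad \Var T\le4^rmh .
\]
If at most $b_N$ units were caught before the block, then also
\[
 |\Pp(T\ge0)-1/2|\le C\{m^{1/2}h^{\beta+1/2}+(mh)^{-1/2}\}.
\]
\end{lemma}

\subsection{The three designs}
\label{sec:three}

All three designs use the estimator in \eqref{eq:estimator}.

\emph{Fixed.} Use $\lceil m^{1/(2\beta)}\rceil$ equal blocks and apply every pulse.

\emph{Randomized.} Use $\lceil m^{1/(2\beta+1)}\rceil$ equal blocks and fair coins.

\emph{Sequential.} Use fair coins, and divide $[0,1]$ into $\lceil\log^2m\rceil$ equal epochs, each made of equal blocks. The first epoch has $K_0=\lceil m^{1/(2r+2)}\rceil$ blocks. A block raises an \emph{alarm} if $\xi=-1$ and $|Y_r-F|>2^{r+2}\sqrt{mh}$. If more than one eighth of the blocks in an epoch raise alarms, halve the block length for the next epoch, unless that would violate \eqref{eq:lengths}. Otherwise keep the length.

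\section{Unequal catchabilities}
\label{sec:hetero}

Suppose that unit $i$ has hazard $\delta W_iue^f$. The unobserved $W_i$ are independent draws from an unknown law on $[0,\bar w]$ with mean one. Upper limits for $N$ are now unattainable, since nearly uncatchable units leave no trace; compare \cite{link}. The one-sided conclusions survive.

\begin{proposition}[Drift and heterogeneity together]
\label{prop:hetero}
Use the sequential design of Section~\ref{sec:three}. Uniformly over $N$, the drift and the law of $W_i$,
\[
 \Pp\{S(\delta)\le z_{1-\alpha}\}\ge1-\alpha-o(1).
\]
Hence $m/\sup\{x:S(x)\le z_{1-\alpha}\}$ is an asymptotic lower confidence limit for $N$. For $f\in\Hh(\beta,L)$ with $1/2<\beta\le r$, also $(\delta-\widehat\delta)_+=O_\Pp(\eR)$ uniformly.
\end{proposition}

The model for $N=\infty$ is unchanged, and $W_i\equiv1$ is a special case. The sequential detection boundary therefore remains $N^{(4\beta+2)/(6\beta+1)}$.

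\section{Discussion}

The two boundaries have the form $N^{2q/(2q+1)}$ found in \cite{berchenko}, with $q=\beta/(\beta-1)$ for fixed designs and $q=(2\beta+1)/(2\beta-1)$ for randomized ones. Under constant effort an unrestricted smooth drift absorbs every Taylor term, so that $q$ is in effect infinite. Switching the effort brings $q$ close to one when the drift is very smooth. Each further freedom has its own use: pauses make estimation possible, coins gain half a derivative and make validity independent of smoothness, and feedback gives adaptation.

The essential assumption is that the drift is a function of time that does not respond to the effort. This differs from the trend of \cite{berchenko}, which is indexed by the number of removals. If catchability is an arbitrary smooth function of that number, it can reproduce the factor $1-M/N$ under every design.

The results concern orders of magnitude. The constants of the sign statistic deteriorate quickly with $r$, and we make no claim about its performance in small experiments. The sharp constants and the limit experiment at the boundary remain open.

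\appendix

\section{Proof of Lemmas~\ref{lem:pulse} and~\ref{lem:forecast}}

For $N=\infty$, read Poisson laws for binomial ones. We use the Berry--Esseen theorem in the following form. A sum of independent, uniformly bounded variables with total variance $\sigma^2$ is within $C/\sigma$, in Kolmogorov distance, of the normal law with the same mean and variance. The bound passes to Poisson limits. Let $g_i$ be the integral of $e^f$ over probe $i$, so that $ch\le g_i\le eh/(2r+1)\le h$.

\begin{proof}[Proof of Lemma~\ref{lem:pulse}]
Condition on $\F'$. Without the pulse, $Y_r\sim\Bin(N-B,p)$, where $p=1-e^{-\delta g_r}$. Since $N-B\ge N/20$, its mean $\mu$ and variance $\sigma^2$ are of order $mh$. With $y=(F-\mu)/\sigma$,
\[
 p^-=\Phi(-y)+O\{(mh)^{-1/2}\}.
\]

With the pulse, $X$ is binomial with mean of order $mh$, so $\Pp(X>m/100)\le Ch$. Suppose that $X\le m/100$ and $|x-\delta|\le1/400$. Then $1-x(B+X)/m\ge1/50$. Both $\kappa=\kappa(\delta)$ and $\kappa'=\kappa(x)$ lie in $[1/50,1]$ and are within $CX/m$ of one. Given $X$, the count $Y_r$ is $\Bin(N-B-X,p)$, with mean $\kappa\mu$ and variance $\kappa\sigma^2$. Therefore
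\[
 \Pp(Y_r\ge\kappa'F\mid X)
 =\Phi\Bigl\{\frac{\kappa'}{\sqrt\kappa}(a-y)\Bigr\}+O\{(mh)^{-1/2}\},
 \qquad a=\Bigl(\frac\kappa{\kappa'}-1\Bigr)\frac\mu\sigma .
\]
For $t\ge1/50$ we have $\sup_v|\Phi(tv)-\Phi(v)|\le C|t-1|$. The factor $\kappa'/\sqrt\kappa$ can thus be removed at a cost $CX/m$, whatever the size of $y$. Averaging over $X$ gives
\begin{equation}
 D(x)=\Ee\bigl[\{\Phi(a-y)-\Phi(-y)\}\one\{X\le m/100\}\bigr]+O(\nu).
\label{eq:D}
\end{equation}

Direct calculation shows that
\[
 \frac\kappa{\kappa'}-1=\frac{(x-\delta)X/m}{(1-\delta B/m)\{1-x(B+X)/m\}} .
\]
So $a=0$ at $x=\delta$, which proves the first claim. Otherwise $a$ has the sign of $x-\delta$, and $|a|\ge c|x-\delta|(X/m)\sqrt{mh}$. By Chebyshev's inequality, $cmh\le X\le m/100$ with probability at least $1/2$. In a $\tau$-good block $|y|\le C\tau$, and hence $|\Phi(a-y)-\Phi(-y)|\ge c\min(1,|a|)$. Substitution in \eqref{eq:D} proves the second claim.
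\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:forecast}]
Let $N_0$ units remain at the start of the block, and put $G_i=\sum_{l<i}g_l$ for $0\le i\le r+1$. Each unit is caught in probe $i$ with probability $\pi_i=e^{-\delta G_i}-e^{-\delta G_{i+1}}$. Thus
\[
 \Ee T=N_0\Delta^r\pi_0=-N_0\sum_{k\ge1}\frac{(-\delta)^k}{k!}\,\Delta^{r+1}(G^k)_0 .
\]
The $C^\beta$ norm of $e^f$ is bounded, so $|\Delta^jg|\le Ch^{1+\min(j,\beta)}$ for $j\le r$. Hence $|\Delta^jG|\le Ch^{\min(j,\beta+1)}$ for $0\le j\le r+1$. By the discrete Leibniz rule, $\Delta^{r+1}(G^k)$ is a sum of $k^{r+1}$ products of $k$ shifted differences of $G$, whose orders add to $r+1$. The map $j\mapsto\min(j,\beta+1)$ is subadditive and $r\ge\beta$, so each product is at most $C^kh^{\beta+1}$ in absolute value. It follows that $|\Ee T|\le CN_0\delta h^{\beta+1}\le Cmh^{\beta+1}$.

The variable $T$ is a sum of $N_0$ independent contributions. Each equals $(-1)^{r-i}\binom ri$ with probability $\pi_i\le\delta h$, for $0\le i\le r$, and is otherwise zero. This gives $\Var T\le4^rmh$. Each contribution has second moment at least $c\delta h$ and mean $O(\delta h)$. If $N_0\ge N/20$, then $\Var T\ge cmh$, and the Berry--Esseen theorem gives the last claim.
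\end{proof}

\section{Proof of Theorem~\ref{thm:rates}(c) and Theorem~\ref{thm:adapt}}
\label{app:upper}

We argue along an arbitrary sequence $(N_m,f_m)$ in the relevant class, which gives uniformity. By \eqref{eq:tail}, the conditions involving $b_N$ in the two lemmas hold in every block with probability tending to one.

\paragraph{Step 1: coverage.}
With fair coins, $\Ee\{s_k(x)\mid\F_k'\}=D_k(x)$. Hence
\begin{equation}
 S(x)=\sum_k\sqrt{h_k}\,D_k(x)+R(x),
\label{eq:decomp}
\end{equation}
where $R(x)$ is a sum of martingale differences, padded with zeros after the last block. They are bounded by $2/\sqrt{\log m}$, and their total conditional variance is $\sum_kh_k\{1-D_k(x)^2\}\le1$. By \eqref{eq:lengths}, $\max_k\nu_k\to0$ and
\begin{equation}
 \sum_k\sqrt{h_k}\,\nu_k=\sum_kh_k\bigl(m^{-1/2}h_k^{-1}+h_k^{1/2}\bigr)\le2/\sqrt{\log m}.
\label{eq:errors}
\end{equation}
At $x=\delta$, Lemma~\ref{lem:pulse} shows that the first term of \eqref{eq:decomp} tends to zero and the conditional variance tends to one, in probability. The martingale central limit theorem \cite[Corollary 3.1]{hh} gives $S(\delta)\Rightarrow\mathcal N(0,1)$. No smoothness was used, so Theorem~\ref{thm:adapt}(a) follows.

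\paragraph{Step 2: a sufficient condition for accuracy.}
Suppose that, for a constant $\tau$ and a deterministic $h_*$ with $\sqrt m\,h_*\to\infty$, the following holds.
\begin{quote}
(G) With probability tending to one, every block has length at least $h_*$, and the $\tau$-good blocks have total length at least $1/3$.
\end{quote}
Put $\varepsilon=1/(\sqrt m\,h_*)$, fix $K>0$, and let $x_\pm=\delta\pm K\varepsilon$. If $x_\pm\notin[0,1]$, there is nothing to prove on that side. Otherwise Lemma~\ref{lem:pulse} and \eqref{eq:errors} give, with probability tending to one,
\begin{equation}
 \pm\sum_k\sqrt{h_k}\,D_k(x_\pm)
 \ge c\sum_{\tau\text{-good}}h_k\min\bigl(h_k^{-1/2},Kh_k/h_*\bigr)-o(1)\ge c'K,
\label{eq:drift}
\end{equation}
where $c'$ does not depend on $K$. Since $\Ee R(x_\pm)^2\le1$, for large $K$,
\[
 \limsup_m\Pp\{\pm S(x_\pm)\le z_{1-\alpha/2}\}\le(c'K-z_{1-\alpha/2})^{-2}.
\]
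Outside these two events, monotonicity of $S$ places both $\mathcal C$ and $\widehat\delta$ in $[x_-,x_+]$. Their distance from $\delta$ is therefore $O_\Pp(\varepsilon)$.

\paragraph{Step 3: the randomized design.}
Let all blocks have the same length $h\le m^{-1/(2\beta+1)}$. With the pulse omitted, $\mu-F=\Ee(T\mid\F')$. Lemma~\ref{lem:forecast} and Jensen's inequality give $\Ee\{(\mu-F)^2\mid\F\}\le Cmh$. For large $\tau$, each block is then $\tau$-good with conditional probability at least $1/2$. Azuma's inequality yields (G) with $h_*=h$. For $h\asymp m^{-1/(2\beta+1)}$ we have $\varepsilon\asymp\eR$.

\paragraph{Step 4: the fixed design.}
Here $h\asymp m^{-1/(2\beta)}$, condition (G) holds as in Step 3, and $\varepsilon\asymp\eF$. Since every pulse is applied,
\[
 \Ee\{s_k(x)\mid\F_k'\}=2D_k(x)+(2p_k^--1).
\]
We have $m^{1/2}h^\beta\le1$ and $(mh)^{-1/2}\le h^{1/2}$. The last claim of Lemma~\ref{lem:forecast} therefore gives $|\Ee(2p_k^--1\mid\F_k)|\le C\sqrt h$. Thus $\sum_k\sqrt h\,(2p_k^--1)$ is a martingale sum of variance at most one, plus a term that is bounded with probability tending to one. It does not depend on $x$. Inequality \eqref{eq:drift} and the rest of Step 2 now give $\widehat\delta-\delta=O_\Pp(\eF)$. This proves Theorem~\ref{thm:rates}(c).

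\paragraph{Step 5: the sequential design.}
By Lemma~\ref{lem:forecast}, there is $h_0=c\,m^{-1/(2\beta+1)}$, with $c\le1$, such that $\Ee T^2\le2\cdot4^rmh$ whenever $h\le h_0$. Such a block raises an alarm with conditional probability at most $1/16$. By Azuma's inequality, an epoch with $h\le h_0$ has alarm fraction above $1/8$ with probability at most $e^{-cK_0}$. With probability tending to one, this happens in no epoch.

For large $m$, the initial length exceeds $m^{-1/(2r+1)}\ge h_0$. All lengths are therefore at least $h_*=h_0/2$. Since $\beta>1/2$, the lower limit in \eqref{eq:lengths} never prevents a halving. There are at most $\log_2m$ halvings, so all but $1+\log_2m$ epochs have alarm fraction at most $1/8$.

Take $\tau=2^{r+2}+2$. Given $\F'$ and no pulse, $Y_r$ has variance at most $mh$, so $|Y_r-\mu|\le2\sqrt{mh}$ with probability at least $3/4$. A block that is not $\tau$-good thus raises an alarm with conditional probability at least $3/8$. By Azuma's inequality again, with probability tending to one every epoch satisfies
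\[
 \text{alarm fraction}\ \ge\ \tfrac38\,(\text{fraction of blocks that are not $\tau$-good})-\tfrac1{16}.
\]
In an epoch with alarm fraction at most $1/8$, at least half of the blocks are then $\tau$-good. These epochs have total length $1-o(1)$. Hence (G) holds, and Step 2 proves Theorem~\ref{thm:adapt}(b).
\qed

\section{Proof of Theorem~\ref{thm:rates}(a)}

Since $\Hh(1,L)\subset\Hh(\beta,L)$ for $\beta<1$, assume $\beta\ge1$. Put $h=m^{-1/(2\beta)}$, so that $h^{1-\beta}=\sqrt m\,h=1/\eF$. We may assume $\delta\le c\,\eF$ for a small $c$, because the claim is otherwise trivial.

Extend $U$ by constants outside $[0,1]$. Let $V$ be its convolution with a fixed smooth probability density rescaled to $[-h,h]$. As $U$ is $1$-Lipschitz, $\|U-V\|_\infty\le h$ and $\|V^{(i)}\|_\infty\le C_ih^{1-i}$ for $i\ge1$. For $f=-\log(1-\delta V)$, the chain rule gives $\|f\|_\infty\le2\delta$ and $\|f^{(i)}\|_\infty\le C_i\delta h^{1-i}$. Treating increments shorter and longer than $h$ separately, we obtain $\|f\|_{C^\beta}\le C\delta h^{1-\beta}\le L$. Lemma~\ref{lem:imitate} gives the result.
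\qed

\section{Proof of Theorem~\ref{thm:rates}(b) and Theorem~\ref{thm:feedback}}

We draw the drift from a multiscale spline prior and offset a change in $\delta$ by a shift of the spline coefficients. The shift depends on the data. It is arranged so that the shift of each coefficient is determined before that coefficient can influence the experiment.

\subsection{A spline approximation that uses only the past}

Let $\varphi$ be the cardinal B-spline of order $n=\lceil\beta\rceil+2$. We use the following standard facts \cite[Chapter 4]{chui}. It is nonnegative, supported on $[0,n]$, and of class $C^{n-2}$. It satisfies
\[
 \sum_k\varphi(t-k)=1,\qquad
 \sum_k\Bigl(k+\frac n2\Bigr)\varphi(t-k)=t,\qquad
 \varphi(t)=2^{1-n}\sum_{i=0}^n\binom ni\varphi(2t-i).
\]
Finally, $\sum_kc_k^2\le C\|\sum_kc_k\varphi(\cdot-k)\|^2$, where $\|\cdot\|$ is the norm of $L^2(\R)$.

Put $\varphi_{jk}(t)=\varphi(2^jt-k)$, whose support starts at $t_{jk}=k2^{-j}$. For a function $A$ on $\R$, define
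\[
 Q_jA=\sum_k\Bigl[A(t_{jk})+\frac n2\{A(t_{jk})-A(t_{j,k-1})\}\Bigr]\varphi_{jk}.
\]
The operator $Q_j$ reproduces affine functions. The value $Q_jA(t)$ is a combination, with bounded weights, of the values of $A$ at the grid points in $[t-(n+1)2^{-j},t)$.

\begin{lemma}[Summability over scales]
\label{lem:square}
Let $w\in L^2(\R)$ vanish outside $[0,1]$, and let $A(t)=\int_{-\infty}^tw$. Then
\[
 \sum_{j\ge0}4^j\|A-Q_jA\|^2\le C\|w\|^2 .
\]
\end{lemma}

\begin{proof}
Write the Haar expansion on $[0,1]$ as $w=\sum_{l\ge0}w_l$. Here $w_l$ is constant on dyadic intervals of length $2^{-l}$ and, for $l\ge1$, has mean zero on those of length $2^{1-l}$. Let $A_l$ be its primitive. The series $\sum_lA_l$ converges uniformly to $A$.

If $l>j$, then $A_l$ vanishes on the grid $2^{-j}\mathbb Z$. Hence $Q_jA_l=0$, and also $\|A_l\|\le2^{1-l}\|w_l\|$.

If $l\le j$, then $A_l(t)=\sum_ic_i(t-i2^{-l})_+$ with $\sum_ic_i^2\le4\cdot2^l\|w_l\|^2$. The error of $Q_j$ on $(t-t_0)_+$ is at most $C2^{-j}$ and is supported on $[t_0,t_0+(n+1)2^{-j}]$. These supports have bounded overlap, so $\|A_l-Q_jA_l\|^2\le C2^{l-3j}\|w_l\|^2$.

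In both cases $2^j\|A_l-Q_jA_l\|\le C2^{-|j-l|/2}\|w_l\|$. Sum over $l$, apply Young's convolution inequality, and use $\sum_l\|w_l\|^2=\|w\|^2$.
\end{proof}

Suppose now that $A$ vanishes on $(-\infty,0]$ and is constant on $[1,\infty)$. By the two-scale relation, $Q_jA-Q_{j-1}A=\sum_kv_{jk}\varphi_{jk}$ for $j\ge1$. The expansion of $\varphi_{j-1,l}$ involves only those $\varphi_{jk}$ with $k\ge2l$. Consequently \emph{$v_{jk}$ depends only on the path of $A$ up to time $t_{jk}$}, and it vanishes for $k\le0$. Since $Q_0A=0$ on $[0,1]$,
\begin{equation}
 Q_JA=\sum_{j=1}^J\sum_{k=1}^{2^j-1}v_{jk}\varphi_{jk}\quad\text{on }[0,1].
\label{eq:expansion}
\end{equation}
The stability inequality for $\varphi$ gives
\begin{equation}
 \sum_kv_{jk}^2\le C2^j\bigl(\|A-Q_jA\|^2+\|A-Q_{j-1}A\|^2\bigr).
\label{eq:coeff}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:rates}(b)}

By inclusion of the classes, assume $\beta\ge1/2$.

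\paragraph{Step 1: the prior.}
Put $J=\lceil(\log_2m)/(2\beta+1)\rceil$, $\eta=(2\beta-1)/4$ and $a_j=c_02^{-j\beta-\eta(J-j)}$. Let $\Pi_m$ be the law of
\[
 f=\sum_{j=1}^J\sum_{k=1}^{2^j-1}a_j\theta_{jk}\varphi_{jk},
\]
where the $\theta_{jk}$ are independent with density $\cos^2(\pi\theta/2)$ on $[-1,1]$. This density vanishes at $\pm1$. Its logarithmic derivative $\psi$ has mean zero and variance $\pi^2$.

The terms at level $j$ sum to a function with $C^\beta$ norm at most $Ca_j2^{j\beta}=Cc_02^{-\eta(J-j)}$. For $\beta>1/2$, these norms sum to at most $Cc_0$. For $\beta=1/2$, we have $\|f\|_\infty\le Cc_0$ and
\[
 |f(t)-f(s)|\le Cc_0\sum_j2^{-j/2}\min(1,2^j|t-s|)\le Cc_0|t-s|^{1/2}.
\]
For small $c_0$, the prior is therefore supported on $\Hh(\beta,L)$.

\paragraph{Step 2: a path between the two population sizes.}
Let $N\le N'$ and $\delta'=m/N'$. We may assume $\delta-\delta'\le1/400$, since $\eR\le1$. Put $b=b_{N'}$. For real $x\in[\delta',\delta]$, run the given design on the process with intensity
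\[
 \lambda(t)=m\,u(t)\,\gamma(t),\qquad
 \gamma(t)=e^{f(t)}\Bigl[1-\frac xm\{M(t-)\wedge b\}\Bigr].
\]
The bracket is at least $0.04$. At $x=\delta$ and $x=\delta'$, the process agrees with \eqref{eq:model} until $M$ exceeds $b$. By \eqref{eq:tail}, this changes the two laws by at most $e^{-cm}$ in total variation.

The log likelihood ratio with respect to $P_{\infty,0}$ is \cite[Section II.7]{abgk}
\[
 \ell(x,\theta)=\int_0^1\log\gamma\,dM-\int_0^1mu(\gamma-1)\,dt .
\]
In this expression $u$ is a function of the data alone. Let $p_x$ be the prior average of $e^\ell$, and put $I(x)=\Ee(\partial_x\log p_x)^2$. From now on $\Ee$ refers to the joint law of $\theta$ and the data at $x$. By the Cauchy--Schwarz inequality,
\begin{equation}
 \TV(\bar P_N,\bar P_{N'})\le\frac12\int_{\delta'}^{\delta}I(x)^{1/2}\,dx+2e^{-cm}.
\label{eq:tv}
\end{equation}

\paragraph{Step 3: the marginal score.}
Define
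\[
 A(t)=\frac{M(t)\wedge b}{m-x\{M(t)\wedge b\}},
\]
extended by constants outside $[0,1]$. Let $v_{jk}$ be its coefficients in \eqref{eq:expansion}. They are bounded functions of the data and of $x$. With $d\widetilde M=dM-\lambda\,dt$,
\[
 \partial_x\ell=-\int_0^1A(t-)\,d\widetilde M,\qquad
 \partial_{\theta_{jk}}\ell=a_j\int_0^1\varphi_{jk}\,d\widetilde M .
\]
We have $\partial_x\log p_x=\Ee(\partial_x\ell\mid\text{data})$. Integration by parts in $\theta_{jk}$ gives $\Ee\{\partial_{\theta_{jk}}\ell+\psi(\theta_{jk})\mid\text{data}\}=0$. Multiply this identity by $v_{jk}/a_j$, sum, and use \eqref{eq:expansion}:
\begin{equation}
 \partial_x\log p_x=\Ee\Bigl[\int_0^1\{Q_JA(t)-A(t-)\}\,d\widetilde M
 +\sum_{j,k}\frac{v_{jk}}{a_j}\psi(\theta_{jk})\Bigm|\text{data}\Bigr].
\label{eq:score}
\end{equation}

The integrand in \eqref{eq:score} is predictable and $\lambda\le em$. The integral therefore has second moment at most $em\,\Ee\|A-Q_JA\|^2$.

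The terms of the sum are orthogonal. Indeed, given $\theta$, the law of the data up to time $t_{jk}$ does not involve $\theta_{jk}$. Hence $\theta_{jk}$ is independent of those data and the other coefficients, taken jointly. If $(j',k')\ne(j,k)$ and $t_{j'k'}\le t_{jk}$, then $\psi(\theta_{jk})$ is centered and independent of $v_{jk}v_{j'k'}\psi(\theta_{j'k'})$. It is also independent of $v_{jk}$. The sum thus has second moment $\pi^2\sum_{j,k}a_j^{-2}\Ee v_{jk}^2$.

Write $\En_j(A)=4^j\,\Ee\|A-Q_jA\|^2$. Jensen's inequality and \eqref{eq:coeff} give
\[
 I(x)\le Cm4^{-J}\En_J(A)+C\sum_{j=1}^Ja_j^{-2}2^{-j}\{\En_j(A)+\En_{j-1}(A)\}.
\]
Now $m4^{-J}\asymp2^{J(2\beta-1)}\asymp(\eR)^{-2}$ and $a_j^{-2}2^{-j}=c_0^{-2}2^{J(2\beta-1)}4^{-\eta(J-j)}$. Therefore
\begin{equation}
 I(x)\le C(\eR)^{-2}\sum_{j=0}^J4^{-\eta(J-j)}\En_j(A).
\label{eq:info}
\end{equation}

\paragraph{Step 4: summing over scales.}
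Split $A=\bar A+Z$ into its compensator and a martingale. On $[0,1]$ the compensator has derivative
\begin{equation}
 w(t)=\frac{u(t)e^{f(t)}\one\{M(t-)<b\}}{1-x\{M(t-)+1\}/m},
\label{eq:w}
\end{equation}
which is bounded. Lemma~\ref{lem:square} gives $\sum_j\En_j(\bar A)\le C$.

The jumps of $A$ are at most $C/m$, so $\Ee\{Z(t)-Z(s)\}^2\le C|t-s|/m$. Since $Q_j$ is local and reproduces constants, $\Ee\{Z(t)-Q_jZ(t)\}^2\le C2^{-j}/m$. This difference vanishes outside $[0,n+2]$. Hence
\begin{equation}
 \sum_{j=0}^J\En_j(Z)\le C2^J/m\le Cm^{-1/2}.
\label{eq:Z}
\end{equation}
It follows from \eqref{eq:info} that $I(x)\le C(\eR)^{-2}$, and \eqref{eq:tv} completes the proof.
\qed

\subsection{Proof of Theorem~\ref{thm:feedback}}

Use $n=\lceil\beta_2\rceil+2$ and $N'=\infty$. The constants above are then uniform over $\beta\in[\beta_1,\beta_2]$, and $\eta\ge\eta_1:=(2\beta_1-1)/4>0$.

For a randomized design, the law of $U(t)=\int_0^tu$ depends on neither the prior nor $x$. Extend $U$ by constants. Lemma~\ref{lem:square} gives $\sum_j\En_j(U)\le C$, and so
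\[
 \sum_{J\ge0}\ \sum_{j=0}^J4^{-\eta_1(J-j)}\En_j(U)\le C .
\]
At least $c\log m$ integers $J$ lie between $(\log_2m)/(2\beta_2+1)$ and $(\log_2m)/(2\beta_1+1)$. For one of them the inner sum is at most $C/\log m$. Define $\beta$ by $2^{J(2\beta+1)}=m$ and take the corresponding prior.

We may assume $\delta\le\eR\sqrt{\log m}$, which is at most $m^{-c}$. Also $\|f\|_\infty\le\sum_ja_j\le C2^{-\eta J}\le Cm^{-c}$. Since $\lambda\le em$, we have $\Pp\{M(1)\ge4m\}\le e^{-cm}$. Formula \eqref{eq:w} now gives $\Ee\|w-u\|^2\le Cm^{-c}$. Write $A=U+(\bar A-U)+Z$, and apply Lemma~\ref{lem:square} to the middle term and \eqref{eq:Z} to the last. Then \eqref{eq:info} yields
\[
 I(x)\le C(\eR)^{-2}\bigl(1/\log m+m^{-c}\bigr),
\]
and \eqref{eq:tv} finishes the proof.
\qed

\section{Proof of Proposition~\ref{prop:hetero}}

The bound \eqref{eq:tail} persists, because $\Ee(1-e^{-e\delta W})\le1-e^{-e\delta}$. Given the observed past, the multipliers of the remaining units are independent. Their common law is the original one tilted by $e^{-\Lambda W}$, where $\Lambda=\delta\int_0^tue^f\le e$. Its mean lies in $[e^{-e\bar w},1]$. Slot counts are thus conditionally binomial, with means of order $mh$ on $\{M\le b_N\}$ and never above $mh$. The first two bounds of Lemma~\ref{lem:forecast} follow as before, on replacing $\delta$ by $\delta W$ and averaging over the tilted law. Step 5 of Appendix~\ref{app:upper} is therefore unchanged.

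The probability that a remaining unit is caught in the last probe is the tilted mean of $1-e^{-\delta Wg_r}$. It is nonincreasing in $\Lambda$, and a pulse increases $\Lambda$. After a pulse, $Y_r$ is therefore stochastically at most $\Bin(N-B-X,p)$, where $p$ is the probability without the pulse. Thus \eqref{eq:D} holds with $\le$ in place of equality. This gives $D(\delta)\le C\nu$, as well as the conclusion of Lemma~\ref{lem:pulse} for $x<\delta$. Step 2 of Appendix~\ref{app:upper}, applied at $x_-$, gives $(\delta-\widehat\delta)_+=O_\Pp(\eR)$.

For the confidence limit, use auxiliary randomization to change some of the values $s_k(\delta)=-1$ to $1$, so that the conditional mean given $\F_k'$ becomes $\max\{D_k(\delta),0\}$. The modified sum is at least $S(\delta)$. By Step 1 of Appendix~\ref{app:upper}, it converges in law to $\mathcal N(0,1)$.
\qed

\end{document}
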